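\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib,tcolorbox}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{ass}{Assumption}
\newtheorem{exm}{Example}[section]
\newtheorem{dfn}{Definition}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\U{\mathcal{U}}
\def\F{\mathcal{F}}
\DeclareMathOperator{\gap}{gap}

\title{Correlated Shocks Do Not Pool Bandit Feedback:\\ Tight Lower Bounds for Discrete Choice Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Melo and Müller build adversarial bandit algorithms from generalized nested logit models in order to accommodate correlated arms, yet their regret bound grows with the number of arms $n$ whatever the nests are. We determine how much correlation can help these algorithms. Our results are: (i) on every reward structure with an outside option, no random utility model improves by more than a constant factor on deleting arms in advance and treating the rest as unrelated; (ii) in the red bus/blue bus problem, identical buses chosen with shares $w^{(j)}$ cost regret of order $\sum_j\min\{w^{(j)}T,\sqrt{w^{(j)}T}\}$, which is tight, whereas a potential outside the random utility class achieves $O(\sqrt T)$; and (iii) there are $O(\ln n)$ overlapping nests on which every convex potential has regret $\Omega(\sqrt{nT})$ for all $T\ge n$, although $O(\sqrt T\ln n)$ is achievable with another reward estimator. These bounds concern adaptive adversaries. Against oblivious adversaries we prove weaker bounds, which still give polynomial separations.
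\end{abstract}

\section{Introduction}

In the adversarial multi-armed bandit (MAB) problem, a learner who faces $n$ unrelated arms for $T\ge n$ rounds must accept regret of order $\sqrt{nT}$ \citep{auer}. Arms are often related, however. If their rewards are determined by a few common factors, then each observation is informative about many arms, and much smaller regret is possible \citep{bck}.

Economics has a standard way of describing related alternatives. Following the objection of \citet{debreu} to the logit model, now known as the red bus/blue bus problem, one groups similar alternatives into nests and correlates their utility shocks. This leads to the Nested Logit (NL), Generalized Nested Logit (GNL) and Generalized Extreme Value (GEV) models \citep{mcfadden,wen}, all of which are Random Utility Models (RUM).

\citet{melo} bring these models to the MAB problem. Their Algorithm~2 applies GEV choice probabilities to importance-weighted reward estimates. For a GNL model with surplus function $E$, nest parameters $\mu_\ell$ and stepsize $\eta$, their Theorem~3.3 bounds the regret by
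\begin{equation}\label{eq:mm}
\eta\,E(\mathbf 0)+\frac{nT}{\eta\min_\ell\mu_\ell}.
\end{equation}
The purpose of the nests is to reflect dependence among the arms. Suppose that the rewards really do have a known nest structure. Can a well-chosen model then replace $n$ in \eqref{eq:mm} by the number of nests? We show that in general it cannot, through three results.

First, we identify the best regret available on a given reward structure. One way to use structure requires no choice model: keep a set $S$ of arms and run a structure-blind algorithm on it. The best choice of $S$ gives regret of order
\[
\min_{S}\Big\{\sqrt{(|S|-1)T}+T\gap(S)\Big\},
\]
where $\gap(S)$ is the largest per-round cost of the restriction. Theorem~\ref{thm:main} shows that no RUM does better, provided that one arm can be made best by a constant margin. An outside option is such an arm. The shocks may have any joint distribution, chosen with knowledge of the structure and the horizon. The only special property of RUMs that we use is that they treat arms as substitutes.

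Second, we solve the red bus/blue bus problem under bandit feedback. There is one car, and there are $n-1$ buses with identical rewards, so the problem has only two distinct arms. Theorem~\ref{thm:bus} shows that each bus nevertheless has its own price, determined by the share that the model gives it. In particular, the NL model with the correct nests has regret $\Omega(\sqrt{nT})$ for all values of its parameters. A potential that treats the buses as complements has regret $O(\sqrt T)$ with the same estimator.

Third, when nests overlap, complementarity does not suffice either. Theorem~\ref{thm:all} applies to every convex potential combined with importance weighting. It gives regret $\Omega(\sqrt{nT})$ with $O(\ln n)$ nests for $T\ge n$, and with four nests for $T\ge n^5$.

The mechanism is the same throughout. The estimate of a rarely sampled arm fluctuates widely, and the potential responds to its upward errors. An adversary who keeps one arm well sampled can turn this response into regret.

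The tight bounds use an adaptive adversary. The comparator is a fixed arm, chosen outside the expectation, and \eqref{eq:mm} remains valid in this setting. For oblivious adversaries we obtain $n^{2/3}T^{1/3}$ in place of $\sqrt{nT}$. This already shows that the factor $n$ cannot be removed from any bound of the form \eqref{eq:mm}, but we do not know whether it is the correct oblivious rate at long horizons. We consider potentials that stay fixed during play, as Melo and Müller do. Our results do not address their Algorithms~3 and~4, which update preferences by a different rule.

\subsection{Related literature}

The algorithms considered here are instances of the Gradient-Based Prediction Algorithm (GBPA) of \citet{alt15,alt16}. It is known that regularization generates more choice maps than random utility does \citep{hofbauer}, and that RUMs cannot express complementarity \citep{feng}. Our first two results measure what this restriction costs in bandit regret. Lower bounds for a particular algorithm on a structured problem have been proved before, for instance for exponential weights by \citet{abl}. Restricting play to a subset of arms is the familiar discretization method \citep{kleinberg}.

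The closest work on nests is that of \citet{martin}, who obtain regret bounds in terms of an effective number of arms when the learner observes a separate loss for each level of the nesting tree. \citet{eldowa} study tree-structured similarity further, including the feedback needed to use it. \citet{gl} show that a small range of losses within each round does not help any bandit algorithm. The obstruction that we find is of a different kind, since on our examples ordinary bandit feedback does permit small regret. Perturbation methods can also achieve $\sqrt T$ regret in linear bandits \citep{wei}, using adaptive perturbations and an estimate of the underlying parameter vector. Such methods fall outside the template studied here.

Two ingredients of our proofs have precedents. \citet{dani} attack Exp3 with an adversary that switches between two reward vectors when a sampling probability crosses a threshold. Lemma~\ref{lem:weak} is a variant of the weak-type inequality of \citet{burkholder} for the martingale square function.

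\medskip
\noindent{\bfseries Notation:} The set of arms is $A=\{1,\ldots,n\}$, with $n\ge2$, and the horizon is $T\ge2$. Coordinates of a vector are written $x^{(i)}$, and $x(J)=\sum_{j\in J}x^{(j)}$. We write $e$ for the all-ones vector, $e_i$ for the coordinate vectors and $\Delta_n$ for the simplex. The operations $\vee$, $\wedge$, $z^+=z\vee\mathbf 0$ and $z^-=(-z)^+$ act coordinatewise. The Bregman divergence of $f$ is $D_f(y,x)=f(y)-f(x)-\la\nabla f(x),y-x\ra$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

\section{Discrete Choice Review}

This section fixes the algorithms and the environments, and recalls the standard method for bounding regret from above.

\subsection{Potentials and the RUM class}

\begin{dfn}
A \emph{potential} is a differentiable convex function $\Phi:\R^n\to\R$ whose gradient lies in the relative interior of $\Delta_n$. It is \emph{substitutable} if
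\begin{equation}\label{eq:sub}
\Phi(U\vee V)+\Phi(U\wedge V)\le\Phi(U)+\Phi(V)\qquad\text{for all }U,V\in\R^n.
\end{equation}
\end{dfn}

Every potential is nondecreasing and satisfies $\Phi(U+se)=\Phi(U)+s$. Condition \eqref{eq:sub} is submodularity. It is equivalent to $\nabla_j\Phi$ being nonincreasing in $U^{(i)}$ for all $i\ne j$.

\begin{exm}[RUM]
Let $\Phi(U)=\E\max_i\{U^{(i)}+\eta\epsilon^{(i)}\}$, where $\eta>0$ and the shock $\epsilon$ is integrable, absolutely continuous and fully supported. Then $\Phi$ is a potential whose gradient is the vector of choice probabilities. This covers all GEV and GNL models. For fixed $\epsilon$, the maximum at $U\vee V$ is the larger of the maxima at $U$ and at $V$, and the maximum at $U\wedge V$ is at most the smaller. Hence $\Phi$ is substitutable. The same argument applies if some shocks may equal $-\infty$, and we allow this whenever $\Phi$ remains a potential.
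\end{exm}

For a GEV model, the following procedure is Algorithm~2 of \citet{melo}.

\begin{tcolorbox}
\begin{algo}[GBPA with importance weighting]\label{algo}\ \\
{\bfseries Input}: a potential $\Phi$.\quad {\bfseries Initialize}: $\hat U_0=\mathbf 0$.\\
{\bfseries For $t=1,\ldots,T$ do}:
\begin{itemize}
\item Draw $i_t$ from $x_t=\nabla\Phi(\hat U_{t-1})$ and receive $u_t^{(i_t)}\in[-1,0]$.
\item Set $\hat u_t=\big(u_t^{(i_t)}/x_t^{(i_t)}\big)e_{i_t}$ and $\hat U_t=\hat U_{t-1}+\hat u_t$.
\end{itemize}
\end{algo}
\end{tcolorbox}

Let $\F_t$ be generated by the reward vectors and draws up to round $t$. Then $\hat U_t\le\mathbf 0$ and $\E[\hat u_t\mid\F_{t-1},u_t]=u_t$. By convexity,
\begin{equation}\label{eq:step}
\Phi(\hat U_t)-\Phi(\hat U_{t-1})\ge\la x_t,\hat u_t\ra=u_t^{(i_t)}.
\end{equation}

\subsection{Reward structures}

Dependence among the arms is described by the set of reward vectors that can occur.

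\begin{dfn}
A \emph{reward structure} is a convex set $\U\subseteq[-1,0]^n$ that contains $-e$ and, together with each $u$, contains $u-(\max_iu^{(i)})e$. For nonempty $S\subseteq A$ put
\[
\gap(S)=\sup_{u\in\U}\Big(\max_{i\in A}u^{(i)}-\max_{i\in S}u^{(i)}\Big).
\]
\end{dfn}

\begin{exm}[Nest structures]\label{ex:nest}
As in the GNL model, let arm $i$ belong to nest $\ell\in L$ with share $\sigma_{i\ell}\ge0$, where $\sum_\ell\sigma_{i\ell}=1$. Let $\U$ consist of the vectors in $[-1,0]^n$ of the form $u^{(i)}=\sum_\ell\sigma_{i\ell}y_\ell$ with $y\in\R^L$. This is a linear bandit of dimension at most $|L|$. For $n$ actions in dimension $d$ and rewards bounded by one, Exp2 with John's exploration has regret $O(\sqrt{dT\ln n})$ in the sense of \eqref{eq:regret} below \citep{bck}. We use this result only for comparison.
\end{exm}

We require that a single arm can be separated from the others.

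\begin{ass}\label{ass}
There are an arm $v$, a margin $\gamma\in(0,1]$ and a vector $u_\star\in\U$ with $u_\star^{(v)}=0$ and $u_\star^{(j)}\le-\gamma$ for all $j\ne v$.
\end{ass}

An outside option, that is, an arm whose reward varies freely of the others, satisfies the assumption with $\gamma=1$. In Example~\ref{ex:nest}, any arm that shares no nest with another is an outside option.

An \emph{adaptive} adversary chooses $u_t\in\U$ knowing the past but not $i_t$. An \emph{oblivious} adversary draws the whole sequence in advance. The regret is
\begin{equation}\label{eq:regret}
\max_{i\in A}\ \E\sum_{t=1}^T\big(u_t^{(i)}-u_t^{(i_t)}\big).
\end{equation}
We write $R_T^{\rm ad}(\Phi)$ and $R_T^{\rm ob}(\Phi)$ for its suprema over the two classes of adversaries under Algorithm~\ref{algo}. The associated rates are
\[
r_T^{\rm ad}(m)=\sqrt{mT},\qquad r_T^{\rm ob}(m)=m^{2/3}T^{1/3}.
\]
A formula without superscripts is meant for both classes. With this convention, define
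\begin{equation}\label{eq:Lambda}
\Lambda_T=\min_{\emptyset\ne S\subseteq A}\big\{r_T(|S|-1)+T\gap(S)\big\}.
\end{equation}
Taking $|S|=1$ shows that $\Lambda_T\le T$.

\subsection{Algorithmic aspects}

Our upper bounds all follow from the usual analysis of the GBPA \citep{alt15}.

\begin{lem}\label{lem:upper}
Let $\Phi$ be a twice continuously differentiable potential with $\Phi\ge\la q,\cdot\ra$ for some $q\in\Delta_n$. Put
\[
\kappa_i(U)=\min\Big\{\nabla_i\Phi(U),\ \frac{\sup_{s\ge0}\nabla^2_{ii}\Phi(U-se_i)}{2\nabla_i\Phi(U)}\Big\}.
\]
Against every adaptive adversary,
\[
\E\sum_{t=1}^T\la q-x_t,u_t\ra\le\Phi(\mathbf 0)+T\sup_U\sum_i\kappa_i(U).
\]
Moreover, $\kappa_i\le b/2$ if $\nabla^2_{ii}\Phi\le b\,\nabla_i\Phi$ everywhere.
\end{lem}
\begin{proof}
We have $\sum_t\la x_t,\hat u_t\ra=\Phi(\hat U_T)-\Phi(\mathbf 0)-\sum_tD_\Phi(\hat U_t,\hat U_{t-1})$, and $\E\Phi(\hat U_T)\ge\E\sum_t\la q,u_t\ra$. When arm $i$ is drawn, coordinate $i$ falls by at most $1/x_t^{(i)}$. The divergence is then at most $1$ by monotonicity, and at most $\sup_{s\ge0}\nabla^2_{ii}\Phi(\hat U_{t-1}-se_i)/(2(x_t^{(i)})^2)$ by Taylor's theorem. Multiply by $x_t^{(i)}$ and sum. The last claim holds because $\nabla_i\Phi(U-se_i)$ is nonincreasing in $s$.
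\end{proof}

\section{Lower Bounds for GEV Multi-armed Bandit Algorithms}\label{s3}

Fix a structure satisfying Assumption~\ref{ass}, one of the two classes of adversaries, and a potential, normalized so that $\Phi(\mathbf 0)=0$. Put
\[
R=R_T(\Phi)>0,\qquad B=R/\gamma,\qquad \tau=\lfloor T/2\rfloor\ge T/3,\qquad c_0=\frac1{64\cdot258}.
\]
Every lower bound that we prove is at most $c\gamma T$. We may therefore assume, in the lemmas of this section and in the proofs of the lower bounds, that
\begin{equation}\label{eq:small}
B\le(c_0/40)^2\,\tau.
\end{equation}

The first lemma shows that a potential with small regret nearly dominates the value of a near-optimal mixture of arms.

\begin{lem}\label{lem:cert}
Let $u\in\U$ satisfy $\max_iu^{(i)}=0$, and let $q=\frac1T\sum_t\E x_t$ be the average play against the constant sequence $u_t=u$. Then $\la q,u\ra\ge-R/T$ and
\begin{equation}\label{eq:cert}
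\Phi(U)\ge\la q,U\ra-R\qquad\text{for all }U\in\R^n.
\end{equation}
\end{lem}
\begin{proof}
The regret on this sequence is $-T\la q,u\ra$, which proves the first claim. By \eqref{eq:step}, $\E\Phi(\hat U_{t-1})\ge-R$ for every $t$. Convexity and $\hat U_{t-1}\le\mathbf 0$ give
\[
\Phi(U)\ge\Phi(\hat U_{t-1})+\la x_t,U-\hat U_{t-1}\ra\ge\Phi(\hat U_{t-1})+\la x_t,U\ra.
\]
Take expectations and average over $t$.
\end{proof}

\subsection{Turning estimation error into regret}

Call a round $t\le\tau$ \emph{active} if $x_t^{(v)}\ge1/2$, and \emph{inactive} otherwise. We run the algorithm against the following adversary, which uses only two reward vectors.
\begin{itemize}
\item \emph{Adaptive case.} For $t\le\tau$, play $-e$ in active rounds and $u_\star$ in inactive rounds. Put $\delta=0$, $H=B$ and $K=\tau$.
\item \emph{Oblivious case.} For $t\le\tau$, independently play $u_\star$ with probability $\delta=\sqrt{B/\tau}$ and $-e$ otherwise. Put $H=K=\sqrt{B\tau}$.
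\end{itemize}
In both cases play $u_\star$ for all $t>\tau$. From now on, expectations in the lower bound proofs refer to this experiment. By \eqref{eq:small},
\[
R\le B\le H\le c_0\tau/40,\qquad \delta\tau\le H,\qquad\delta\le1/2.
\]
Let $I$ be the expected number of inactive rounds, and let $\nu(J)=\E\sum_{t\le\tau}x_t(J)$.

\begin{lem}\label{lem:collect}
We have $I\le2H\le\tau/2$, $\ \nu(A\setminus\{v\})\le K$, and $\E\Phi(\hat U_\tau)\le-\tau+6H$.
\end{lem}
\begin{proof}
Arm $v$ is best in every round, so the expected regret against $v$ over any set of rounds is at most $R$. A round in which $u_\star$ is played contributes at least $\gamma(1-x_t^{(v)})$. In the adaptive case this gives $I\le2B$, and the bound on $\nu$ is trivial. In the oblivious case it gives $\nu(A\setminus\{v\})\le B/\delta=H$, and hence $I\le2H$.

Let $V$ be the sum of $\hat u_t^{(v)}$ over the active rounds. Then $\hat U_\tau^{(v)}\le V$ and $-2\tau\le V\le0$, while
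\[
\E V=-(1-\delta)(\tau-I)\le-\tau+3H.
\]
For $\tau<t\le2\tau$, convexity, $\Phi(\mathbf 0)=0$ and $\hat U_{t-1}\le\mathbf 0$ yield
\[
\Phi(\hat U_{t-1})\le\la x_t,\hat U_{t-1}\ra\le x_t^{(v)}V\le V+2\tau\big(1-x_t^{(v)}\big).
\]
After round $\tau$ the loss of the learner equals its regret against $v$. Thus \eqref{eq:step} gives $\E\Phi(\hat U_\tau)\le\E\Phi(\hat U_{t-1})+R$, and also $\sum_{t=\tau+1}^{2\tau}\E(1-x_t^{(v)})\le B$. Averaging over these $\tau$ values of $t$, we obtain
\[
\E\Phi(\hat U_\tau)\le\E V+2B+R\le-\tau+6H.\qedhere
\]
\end{proof}

All true cumulative rewards at time $\tau$ are at least $-\tau$. Lemma~\ref{lem:collect} therefore limits how much the potential can gain from estimation error. For $t\le\tau$ define
\[
M_t=\sum_{s=t}^\tau(\hat u_s-u_s),\qquad Z_t=M_t-M_t^{(v)}e.
\]
Thus $Z_t$ is the error accumulated from round $t$ on, relative to arm $v$. Both vectors have mean zero given $\F_{t-1}$, and $M_t\le\tau e$. Consequently,
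\begin{equation}\label{eq:Z}
Z_t^{(v)}=0,\qquad \E(Z_t^{(j)})^-=\E(Z_t^{(j)})^+\le\E(M_t^{(j)})^++\E(M_t^{(v)})^+\le T.
\end{equation}

\begin{lem}\label{lem:key}
Let $q\in\Delta_n$ satisfy \eqref{eq:cert}.
\begin{itemize}
\item[(a)] For every potential, $\E\la q,Z_1\ra^+\le8H$.
\item[(b)] For a substitutable potential, $\E\la q,Z_1^+\ra\le9H$, and $\E\la x_t,Z_t^+\ra\le8H$ for all $t\le\tau$.
\end{itemize}
\end{lem}
\begin{proof}
Since $u_s\ge-e$, we have $\hat U_\tau\ge\hat U_{t-1}+Z_t+\big(M_t^{(v)}-(\tau-t+1)\big)e$. Lemma~\ref{lem:collect} gives
\begin{equation}\label{eq:jensen}
\E\Phi(\hat U_{t-1}+Z_t)\le6H-(t-1).
\end{equation}
Let $q_\star$ be the mixture that Lemma~\ref{lem:cert} assigns to $u_\star$. Then $1-q_\star^{(v)}\le B/T$, so $\E\la q_\star,Z_t^-\ra\le B$ by \eqref{eq:Z}.

For (a), apply \eqref{eq:cert} to both $q$ and $q_\star$:
\[
\Phi(Z_1)\ge\max\{\la q,Z_1\ra,\la q_\star,Z_1\ra\}-R\ge\la q,Z_1\ra^+-\la q_\star,Z_1^-\ra-R.
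\]
Take expectations and use \eqref{eq:jensen} with $t=1$.

For (b), apply \eqref{eq:sub} to $\hat U_{t-1}+Z_t$ and $\hat U_{t-1}$:
\[
\Phi(\hat U_{t-1}+Z_t^+)-\Phi(\hat U_{t-1})\le\Phi(\hat U_{t-1}+Z_t)-\Phi(\hat U_{t-1}-Z_t^-).
\]
By \eqref{eq:cert} for $q_\star$, we have $\E\Phi(\hat U_{t-1}-Z_t^-)\ge-(t-1)-B-R$. Together with \eqref{eq:jensen}, this shows that the left side has expectation at most $8H$. The left side is at least $\la x_t,Z_t^+\ra$ by convexity. For $t=1$ it equals $\Phi(Z_1^+)$, which is at least $\la q,Z_1^+\ra-R$.
\end{proof}

The position of the positive part distinguishes the two statements. In (a), errors on different arms may cancel. In (b) they cannot, and this is the sense in which a RUM fails to pool feedback.

\subsection{The size of the estimation error}

We next show that rarely sampled arms have large errors, however the sampling probabilities react to the past.

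\begin{lem}\label{lem:weak}
Let $q\in\Delta_n$ and $J\subseteq A\setminus\{v\}$ satisfy $q(J)\ge1/2$. Let $p,s>0$ and $t\le\tau$. Let $F$ be the event that at least $s$ rounds $k\in\{t,\ldots,\tau\}$ are active and have $x_k(J)\le p$. Then
\[
\E\big[\la q,Z_t\ra^+\mid\F_{t-1}\big]\ge\frac{\min\{\sqrt{s/p},\,s\}}{258}\ \P(F\mid\F_{t-1}).
\]
\end{lem}
\begin{proof}
Work conditionally on $\F_{t-1}$, and put $h=\min\{\sqrt{s/p},s\}$. Consider the martingale with $Y_{t-1}=0$ and increments $d_k=\la q-e_v,\hat u_k-u_k\ra$. It ends at $Y_\tau=\la q,Z_t\ra$.

Suppose that round $k$ is active and $x_k(J)\le p$. With conditional probability at least $1/2$ the adversary plays $-e$. If it does and arm $j\in J$ is drawn, then $d_k=-q^{(j)}/x_k^{(j)}$. The arms of $J$ with $q^{(j)}/x_k^{(j)}<1/(4p)$ carry $q$-mass at most $1/4$, so the other arms of $J$ carry at least $1/4$. Hence
\begin{equation}\label{eq:incr}
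\E\big[\min\{d_k^2,h|d_k|\}\mid\F_{k-1}\big]\ge\frac12\sum_{j\in J}q^{(j)}\min\Big\{\frac{q^{(j)}}{x_k^{(j)}},h\Big\}\ge\frac{\min\{1/p,h\}}{32}\ge\frac{h^2}{32s}.
\end{equation}

Let $\psi(y)=y^2/(4h)$ for $|y|\le2h$, and $\psi(y)=|y|-h$ otherwise. This function is convex and differentiable, and $\psi(y)\le|y|$. If $|y|\le h$, then
\[
D_\psi(y+d,y)\ge\min\{d^2,h|d|\}/(4h).
\]
Indeed, equality holds for $|d|\le h$, and the case $|d|>h$ follows by convexity in $d$. Since $Y$ is a martingale,
\[
\E|Y_\tau|\ge\E\psi(Y_\tau)=\E\sum_{k=t}^\tau\E\big[D_\psi(Y_k,Y_{k-1})\mid\F_{k-1}\big].
\]
The summands are nonnegative. On the event $F\cap\{\max_k|Y_k|\le h\}$ their sum is at least $h/128$, by \eqref{eq:incr}. Doob's inequality now gives
\[
\E|Y_\tau|\ge\frac h{128}\Big(\P(F)-\frac{\E|Y_\tau|}h\Big).
\]
Thus $\E|Y_\tau|\ge h\P(F)/129$. Finally, $\E Y_\tau^+=\E|Y_\tau|/2$.
\end{proof}

It follows that only a few disjoint groups of arms can be estimated accurately.

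\begin{lem}\label{lem:count}
Let $J_1,\ldots,J_m$ be disjoint subsets of $A\setminus\{v\}$. Suppose that for each $k$ some $q_k\in\Delta_n$ satisfies $q_k(J_k)\ge1/2$ and $\E\la q_k,Z_1\ra^+\le20H$. Then $r_T(m)\le CB$.
\end{lem}
\begin{proof}
Fix $k$ and put $p=4(1+\nu(J_k))/\tau$. The expected number of rounds $t\le\tau$ with $x_t(J_k)>p$ is at most $\tau/4$, and $I\le\tau/2$. So the number of active rounds with $x_t(J_k)\le p$ has expectation at least $\tau/4$. As this number is at most $\tau$, it is at least $s=\tau/8$ with probability at least $1/8$. Lemma~\ref{lem:weak} yields
\[
20H\ge\frac{c_0\tau}{\sqrt{1+\nu(J_k)}}.
\]
Since $c_0\tau/(20H)\ge2$, we get $\nu(J_k)\ge\frac12\big(c_0\tau/(20H)\big)^2$. Summing over $k$ and using Lemma~\ref{lem:collect} gives $m\le CKH^2/\tau^2$. This reads $m\le CB^2/\tau$ in the adaptive case and $m\le CB^{3/2}/\tau^{1/2}$ in the oblivious case. Each is the asserted inequality.
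\end{proof}

\subsection{Regret on a given reward structure}

Our first theorem does not require substitutability.

\begin{thm}\label{thm:all}
Let Assumption~\ref{ass} hold and let $\varepsilon\in(0,1]$. Suppose that $z_1,\ldots,z_m\in\U$ have maximal coordinate zero, and that the sets $J_k=\{j:z_k^{(j)}>-\varepsilon\}$ are disjoint and do not contain $v$. Then every potential satisfies
\[
R_T(\Phi)\ge c\,\gamma\min\{\varepsilon T,\ r_T(m)\}.
\]
\end{thm}
\begin{proof}
We may assume \eqref{eq:small} and $R\le\varepsilon T/2$. Let $q_k$ be the mixture that Lemma~\ref{lem:cert} assigns to $z_k$. Then $\varepsilon\,q_k(A\setminus J_k)\le R/T$, so $q_k(J_k)\ge1/2$. By Lemma~\ref{lem:key}(a), Lemma~\ref{lem:count} applies and gives $r_T(m)\le CR/\gamma$.
\end{proof}

For substitutable potentials the quantity \eqref{eq:Lambda} gives the full answer against adaptive adversaries. This is our main result.

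\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold. Every substitutable potential, and in particular every RUM with every stepsize, satisfies $R_T(\Phi)\ge c\,\gamma\Lambda_T$ for both classes of adversaries. Moreover,
\[
c\,\gamma\,\Lambda_T^{\rm ad}\ \le\ \inf_{\Phi\ \mathrm{substitutable}}R_T^{\rm ad}(\Phi)\ \le\ 4\Lambda_T^{\rm ad}.
\]
\end{thm}
\begin{proof}
For the lower bound assume \eqref{eq:small}, and let
\[
S=\big\{j\in A:\ \E(Z_1^{(j)})^+\le20H\big\}.
\]
This set contains $v$. Lemma~\ref{lem:count}, applied to the singletons $\{j\}\subseteq S\setminus\{v\}$ with the mixtures $e_j$, gives $r_T(|S|-1)\le CB$.

Take any $u\in\U$, shifted so that $\max_iu^{(i)}=0$, and let $q$ be its mixture from Lemma~\ref{lem:cert}. By Lemma~\ref{lem:key}(b), $q(A\setminus S)\le9/20$. Therefore
\[
-R/T\le\la q,u\ra\le\tfrac12\max_{j\in S}u^{(j)}.
\]
It follows that $\gap(S)\le2R/T$, and so $\Lambda_T\le CB+2R\le CR/\gamma$.

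For the upper bound, let $S$ attain $\Lambda_T^{\rm ad}$. We use the Tsallis potential on $S$ \citep{ab,alt15},
\[
\Phi_S(U)=\max_{y\in\Delta_n,\ y(S)=1}\Big\{\la y,U\ra+2\eta\Big(\sum_{i\in S}\sqrt{y^{(i)}}-1\Big)\Big\}.
\]
Its gradient is $y^{(i)}=\eta^2/(\lambda-U^{(i)})^2$ for $i\in S$, where the normalizing constant $\lambda>\max_{i\in S}U^{(i)}$ is nondecreasing in $U$. Hence $\Phi_S$ satisfies \eqref{eq:sub}, and $\nabla^2_{ii}\Phi_S\le2(y^{(i)})^{3/2}/\eta$.

For $\theta\in(0,1)$, the function $\Phi(U)=(1-\theta)\Phi_S(U)+\theta\la e,U\ra/n$ is a substitutable potential with
\[
\sum_i\kappa_i\le\sum_{i\in S}\sqrt{y^{(i)}}/\eta\le\sqrt{|S|}/\eta.
\]
Apply Lemma~\ref{lem:upper} with $q=(1-\theta)e_i+\theta e/n$ and $\eta=\sqrt{T/2}$. The regret against any $i\in S$ is at most $2\sqrt{2|S|T}+\theta T$. If $|S|=1$, then $\Phi$ is linear and this regret is at most $\theta T$. In both cases it is at most $4\sqrt{(|S|-1)T}+\theta T$. Since $\frac1T\E\sum_tu_t\in\U$, comparing with all of $A$ adds at most $T\gap(S)$. Let $\theta\to0$.
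\end{proof}

Using the logit surplus function on $S$ in place of $\Phi_S$ gives a RUM with regret $O(\Lambda_T^{\rm ad}\sqrt{\ln n})$. Thus, given an outside option, Exp3 on a well-chosen subset is within a factor $O(\sqrt{\ln n})$ of every model with correlated shocks.

For a nest structure, $\gap(S)=0$ exactly when $S$ represents every vertex of the convex hull of the rows of $\sigma$. For large $T$, therefore, $\Lambda_T^{\rm ad}=\sqrt{(m-1)T}$, where $m$ is the number of vertices. This number can be $n$ even when there are few nests.

\section{The Red Bus/Blue Bus Problem}

Let $v$ be a car and let the other $n-1$ arms be buses. The structure $\U$ consists of the vectors in $[-1,0]^n$ that give all buses the same reward, so $\gamma=1$. Deleting all buses but one gives regret $O(\sqrt T)$. Nested models are meant to make such deletion unnecessary, and under full feedback they do: as the parameter of the bus nest tends to zero, the NL algorithm becomes exponential weights on two alternatives. We now compute the cost of keeping the buses under bandit feedback.

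\begin{dfn}
The \emph{share} of bus $j$ under a substitutable potential is
\[
w^{(j)}=\lim_{s\to\infty}\nabla_j\Phi(-se_v).
\]
We put $w^{(v)}=0$.
\end{dfn}

The limit is monotone, so the shares are positive and sum to at most one. For a RUM with finite shocks, $w^{(j)}$ is the probability of choosing bus $j$ when the car is unavailable. Write $\varphi(z)=\min\{z,\sqrt z\}$.

\begin{thm}\label{thm:bus}
In the red bus/blue bus problem the following statements hold.
\begin{itemize}
\item[(i)] Every substitutable potential satisfies $R_T^{\rm ad}(\Phi)\ge c\sum_{j\ne v}\varphi(w^{(j)}T)$.
\item[(ii)] For every positive probability vector $w$ on the buses, some RUM with shares $w$ satisfies $R_T^{\rm ad}(\Phi)\le3\sum_{j\ne v}\varphi(w^{(j)}T)$.
\item[(iii)] A substitutable potential with shares $1/(n-1)$ satisfies $R_T(\Phi)\ge c\min\{T,r_T(n)\}$ for both classes of adversaries. This includes every GEV model that treats the buses symmetrically.
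\end{itemize}
\end{thm}
\begin{proof}
For the lower bounds assume \eqref{eq:small} and run the experiment of Section~\ref{s3}. Let $q$ be the mixture that Lemma~\ref{lem:cert} assigns to $-e_v$. Against this vector the estimates stay on the ray $\{-se_v:s\ge0\}$, so $q^{(j)}\le w^{(j)}$ for all buses. Furthermore, $\sum_{j\ne v}(w^{(j)}-q^{(j)})\le q^{(v)}\le R/T$. By \eqref{eq:Z} and Lemma~\ref{lem:key}(b),
\begin{equation}\label{eq:w}
\E\la w,Z_1^+\ra\le10H.
\end{equation}
With equal shares, at least half of the buses thus have $\E(Z_1^{(j)})^+\le20H$, and Lemma~\ref{lem:count} proves (iii).

For (i) take the adaptive case, where $H=R$. Charge bus $j$ the amount
\[
b_j=w^{(j)}\E(Z_1^{(j)})^++\frac1\tau\sum_{t\le\tau}\E\big[x_t^{(j)}(Z_t^{(j)})^+\big].
\]
By \eqref{eq:w} and Lemma~\ref{lem:key}(b), $\sum_jb_j\le18R$. It suffices to prove $b_j\ge c\,\varphi(w^{(j)}\tau)$. The first term of $b_j$ will be large if the bus is sampled less than its share, and the second if it is sampled more.

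Put $p_k=2^kw^{(j)}$. A round has level $0$ if $x_t^{(j)}\le p_0$, and level $k\ge1$ if $p_{k-1}<x_t^{(j)}\le p_k$. Let $N_k$ count the active rounds of level $k$. Since $\sum_k\E N_k\ge\tau/2$ and $\sum_{k\ge0}(k+1)^{-2}<2$, some $k$ satisfies
\[
\E N_k\ge2s,\qquad\text{where }s=\frac{\tau}{8(k+1)^2}.
\]
Let $F_t$ be the event in Lemma~\ref{lem:weak} for $q=e_j$, $J=\{j\}$, $p=p_k$, this $s$ and starting round $t$. Note that $p_k\min\{\sqrt{s/p_k},s\}=\varphi(sp_k)$.

If $k=0$, then $\P(F_1)\ge1/8$, and the lemma gives
\[
b_j\ge\frac{\varphi(w^{(j)}\tau/8)}{8\cdot258}\ge c\,\varphi(w^{(j)}\tau).
\]
If $k\ge1$, then, because $x_t$ is $\F_{t-1}$-measurable, the lemma gives
\[
\E\big[x_t^{(j)}(Z_t^{(j)})^+\big]\ge\frac{\varphi(sp_k)}{516}\ \P\big(t\text{ is active of level }k,\text{ and }F_t\text{ holds}\big).
\]
The event $F_t$ holds for all but the last $\lceil s\rceil-1$ active rounds of level $k$. So these probabilities sum over $t$ to at least $\E N_k-s\ge s$. Using $\varphi(az)\ge\min\{a,\sqrt a\}\varphi(z)$, we conclude that
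\[
b_j\ge\frac{s\,\varphi(sp_k)}{516\,\tau}\ge\frac{2^{k/2}}{516\cdot64\,(k+1)^4}\,\varphi(w^{(j)}\tau)\ge c\,\varphi(w^{(j)}\tau).
\]

For (ii), put $\eta_j=\min\{T,\sqrt{T/w^{(j)}}\}\ge\sqrt T$ and
\[
\Phi(U)=\sum_{j\ne v}w^{(j)}\eta_j\ln\big(\exp(U^{(v)}/\eta_j)+\exp(U^{(j)}/\eta_j)\big).
\]
This is the RUM that draws one bus from $w$ and makes a binary logit choice between that bus and the car. Its shares are $w$, it dominates $\la e_v,\cdot\ra$ and $\la w,\cdot\ra$, and $\Phi(\mathbf 0)=\ln2\sum_j\varphi(w^{(j)}T)$. In Lemma~\ref{lem:upper} we have
\[
T\kappa_j\le\min\{w^{(j)}T,\,T/\eta_j\}\le\varphi(w^{(j)}T),\qquad T\kappa_v\le\sqrt T/2.
\]
Finally, $\sqrt T=\varphi(T)\le\sum_j\varphi(w^{(j)}T)$ by subadditivity. Adding the three contributions proves (ii).
\end{proof}

The cost in Theorem~\ref{thm:bus} is due to substitutability. The following potential, which gives Exp4 \citep{auer} with two constant experts, divides the bus probability in the same proportions and avoids that cost.

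\begin{prop}\label{prop:pool}
Let $w$ be a positive probability vector on the buses, let $\eta=\sqrt{T/\ln2}$, and let
\[
\Phi(U)=\eta\ln\big(\exp(U^{(v)}/\eta)+\exp(\la w,U\ra/\eta)\big).
\]
For any adaptively chosen rewards in $[-1,0]^n$, the regret of Algorithm~\ref{algo} against the car, and against the mixture $w$, is at most $2\sqrt{T\ln2}$.
\end{prop}
\begin{proof}
We have $\nabla^2_{vv}\Phi\le\nabla_v\Phi/\eta$ and $\nabla^2_{jj}\Phi\le w^{(j)}\nabla_j\Phi/\eta$ for each bus. Hence $\sum_i\kappa_i\le1/\eta$, and Lemma~\ref{lem:upper} gives the bound $\eta\ln2+T/\eta$.
\end{proof}

\section{Examples: Three Environments}

We close by evaluating the bounds in three environments. None of the conclusions assumes any symmetry of the choice model.

\smallskip
The first environment has $O(\ln n)$ overlapping nests. Describe each arm by $d=\lceil16\ln n\rceil$ binary attributes, so that any two arms differ in at least $d/4$ of them. Such descriptions exist: by Hoeffding's inequality, a random pair fails with probability at most $\exp(-d/8)\le n^{-2}$. Form one nest for each value of each attribute, and attach each arm to its $d$ nests with shares $1/d$. For each arm $i$, the structure of Example~\ref{ex:nest} contains the vector whose $j$-th coordinate is minus the fraction of attributes in which $i$ and $j$ differ. Theorem~\ref{thm:all} applies with $\gamma=\varepsilon=1/4$ and $m=n-1$. For every potential and every $T\ge n$,
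\[
R_T^{\rm ad}(\Phi)\ge c\sqrt{nT},\qquad R_T^{\rm ob}(\Phi)\ge c\,n^{2/3}T^{1/3}.
\]
By comparison, Exp2 has regret $O(\sqrt T\ln n)$.

This environment also settles the form of \eqref{eq:mm}. Suppose that some model has regret at most $\eta\alpha+\beta T/\eta$ for all $\eta$ and $T$, merely against oblivious adversaries confined to these nests. Taking $T=n$ and optimizing $\eta$ gives $\alpha\beta\ge cn$.

\smallskip
The second environment has four nests. One contains only an outside option $v$. The other arms are indexed by $s\in\{1/k,2/k,\ldots,1\}$, where $k=n-1$, and have shares $(1-s)^2$, $2s(1-s)$ and $s^2$ in the remaining three nests. Their rewards are thus quadratic in $s$. For $m\le k$, choose $m$ grid points spaced at least $1/(2m)$ apart. For each chosen point $s_0$, take the vector with rewards $-(s-s_0)^2$ and with reward $-1$ at $v$. Theorem~\ref{thm:all} applies with $\gamma=1$ and $\varepsilon=1/(16m^2)$. The choice $m=\min\{k,\lceil T^{1/5}\rceil\}$ shows that every potential satisfies
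\[
R_T^{\rm ad}(\Phi)\ge c\min\{\sqrt{nT},\ T^{3/5}\}.
\]
Here Exp2 has regret $O(\sqrt{T\ln n})$.

\smallskip
The third environment separates RUMs from other potentials. Take a car $v$ and $n-1\ge\sqrt T$ buses. The buses are identical except for breakdowns of total size at most one per round:
\[
\U=\Big\{u\in[-1,0]^n:\ \sum_{j\ne v}\Big(\max_{i\ne v}u^{(i)}-u^{(j)}\Big)\le1\Big\}.
\]
This is a reward structure with $\gamma=1$. A uniformly random bus is within $1/(n-1)$ of the best bus. So the potential of Proposition~\ref{prop:pool} with uniform $w$ has regret at most $3\sqrt T$.

Deleting buses is now costly. A set with no bus has gap one. A set with $m$ buses, where $1\le m<n-1$, has gap at least $1/m$, because the breakdowns can be spread over exactly those buses. Minimizing in \eqref{eq:Lambda} and applying Theorem~\ref{thm:main}, we find that every RUM satisfies
\[
R_T^{\rm ad}(\Phi)\ge c\,T^{2/3},\qquad R_T^{\rm ob}(\Phi)\ge c\,T^{3/5}.
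\]
With the same feedback and the same estimator, restricting the GBPA to random utility therefore costs a power of $T$, even against an oblivious adversary.

\end{document}
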